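\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cF}{\overline{\mathcal{F}}}

\begin{document}

\title{\textbf{Tight lower bounds for active-set methods in nonconvex optimization with bound constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case complexity of active-set methods that leave the faces of a box by gradient projection or by a proportioning test. We construct a quadratic in $\mathcal{O}(|\log\epsilon|)$ variables, with Hessian norm, initial gap and box diameter bounded independently of $\epsilon$, on which every such method needs $\Omega(\epsilon^{-2})$ iterations to find an $\epsilon$-approximate stationary point. The method may know the objective function and may do anything within the faces, including global minimization. Thus no inner solver improves on the order of the projected gradient method, and a bound of order $\epsilon^{-3/2}$ must carry a factor exponential in the dimension $n$. We then consider the two Newton-MR methods of Birgin, Grapiglia and Marcondes. For the one that leaves faces by spectral projected gradient steps, we prove that the known bound $\mathcal{O}(n\epsilon^{-2})$ is attained in $n$ and $\epsilon$ simultaneously, already on quadratics and for every safeguarded stepsize rule. For the one that uses cubic regularization, we prove, under a condition met by its default parameters, that $\Omega(\epsilon^{-2})$ steps are needed once the projected gradient steps spent on the subproblems are counted.
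\end{abstract}

\section{Introduction} \label{sec1}

Many solvers for minimization on a box alternate between two tasks. They explore the current face with a fast unconstrained method, and they use the gradient to decide which bounds to release \cite{Polyak,MT,FM,Dostal,LM,gencan}. Gencan \cite{gencan}, which solves the subproblems of the augmented Lagrangian code Algencan, is a prominent example. Much of the effort in designing these solvers goes into the first task. It is natural to ask how much this effort can gain in the worst case.

Birgin, Grapiglia and Marcondes \cite{BGM}, building on \cite{BM18,BM20}, proposed two methods that explore the faces with Newton directions computed by the Minimum Residual (MINRES) method. Their Algorithm~P leaves faces by a Spectral Projected Gradient (SPG) step and finds an $\epsilon$-approximate stationary point in $\mathcal{O}(n\epsilon^{-2})$ iterations. Their Algorithm~T leaves faces by solving a bound-constrained cubic subproblem and needs $\mathcal{O}(n\epsilon^{-3/2})$ iterations. Algorithm~P performs better in their experiments, and they point out that the bound for Algorithm~T rests on a stronger assumption, a Lipschitz continuous Hessian. This raises three questions. Under that assumption, can a good enough solver within the faces achieve $\mathcal{O}(n\epsilon^{-3/2})$ with the inexpensive SPG step? Is the factor $n$ for Algorithm~P real, or an artifact of the proof? Does Algorithm~T keep its advantage when the work on its subproblems is counted?

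We answer the three questions. Our main result (Theorem~\ref{thm:main}) concerns a framework in which the moves within a face are unrestricted. For fixed Hessian norm and initial gap, a single quadratic forces every method in the framework to take
\[
\Omega\left(\min\left\{3^{n/6},\,\epsilon^{-2}\right\}\right)
\]
iterations, whereas $\mathcal{O}(\min\{3^{n},\epsilon^{-2}\})$ iterations are achievable. Hence the first question has a negative answer, even if $n$ is replaced by any subexponential function of $n$. Next, Algorithm~P can take $\Omega(n\epsilon^{-2})$ iterations on a quadratic (Theorem~\ref{thm:n}), so that its Newton steps make its worst case $n$ times that of the projected gradient method. Finally, Algorithm~T with a projected gradient subproblem solver can take $\Omega(\epsilon^{-2})$ steps in total (Theorem~\ref{thm:T}).

Two lines of earlier work are close to ours. The first gives lower bounds in terms of $\epsilon$, for particular unconstrained methods \cite{CGT} or in oracle models \cite{CDHS}. Recently, Hamaguchi, Marumo and Takeda \cite{HMT} proved $\Omega(\epsilon^{-2})$ oracle bounds for deterministic methods on constrained quadratic problems, by hiding the objective or the feasible set in a space of large dimension. Such arguments cannot settle the first question. A bound $\mathcal{O}(n\epsilon^{-3/2})$ is compatible with them, and nothing is hidden from a second-order method applied to a quadratic on a box. Finding highly accurate stationary points of such quadratics, or of the cubic subproblem, is CLS-hard \cite{FGHS,KPP}, but this gives no unconditional bound.

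The second line gives lower bounds in terms of $n$. There are quadratic functions of binary variables on which every local search takes exponentially many steps \cite{Papp,MoT,KV}. For the active-set method with single-constraint updates, exponential bounds valid for all pivot rules were obtained by Disser and Mosis \cite{DM}, with polynomials of high degree on the cube, and by Bach et al.\ \cite{BDHM}, with quadratics on specially built polytopes. From this line we borrow the idea of a long forced path, and the use of a chain of gadgets with geometric weights. What is new is the quantitative control. Our path has $N$ edges in dimension $\mathcal{O}(\log N)$, its slope is at least of order $\epsilon$, the Hessian is bounded, and yet the total decrease is only $\mathcal{O}(N\epsilon^{2})$. This is the least possible order, and it produces the exponent $2$. The path also traps methods that stop inside edges and change several bounds at once.

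Section~\ref{sec2} introduces the framework and proves the general lower bound. Section~\ref{sec3} treats the two methods of \cite{BGM}. The last section collects conclusions and open questions.

\section{Problem definition and general lower bound} \label{sec2}

We study the minimization of $f:\mathbb{R}^n\to\mathbb{R}$ over $\Omega=\{x\in\mathbb{R}^n:\ell\le x\le u\}$, where $\ell_i<u_i\le+\infty$, from a given point $x^0\in\Omega$. Norms are Euclidean unless otherwise indicated. All our examples satisfy the following conditions.
\begin{mdframed}
\noindent\textbf{A1.} $f$ is quadratic and $\|\nabla^2 f\|\le L$.\\
\noindent\textbf{A2.} $f(x^0)-f(x)\le\Delta$ for all $x\in\Omega$.
\end{mdframed}
In particular, their Hessians are Lipschitz continuous with constant zero. The upper bounds of \cite{BGM}, whose proofs use a lower bound on $f$ only at feasible points, apply to them.

For $x\in\Omega$, let $\mathcal{A}(x)$ be the set of indices of the variables that are at a bound and let $\mathcal{I}(x)$ be its complement. The closed face of $x$ is $\cF(x)=\{y\in\Omega:y_i=x_i\text{ for }i\in\mathcal{A}(x)\}$. As in \cite{BGM}, stationarity is measured by
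\[
\nabla_\Omega f(x)=x-P_\Omega(x-\nabla f(x)),
\]
where $P_\Omega$ is the projection onto $\Omega$, and $\nabla^I_\Omega f(x)$ is obtained from this vector by setting to zero the components in $\mathcal{A}(x)$. Given $g\in\mathbb{R}^n$ and $i\in\mathcal{A}(x)$, the \textit{multiplier} $\mu_i(x,g)$ is $g_i$ if $x_i=\ell_i$ and $-g_i$ if $x_i=u_i$. We write $\mu_i(x)=\mu_i(x,\nabla f(x))$ and
\[
\mathcal{W}(x,g)=\{i\in\mathcal{A}(x):\mu_i(x,g)<0\}.
\]
For a sequence $\{x^k\}$, we denote by $T(\epsilon)$ the first $k$ with $\|\nabla_\Omega f(x^k)\|\le\epsilon$.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Active-set framework
\\[0.2cm]
\noindent\textbf{Step 0.} Given $x^0\in\Omega$, $\epsilon>0$, $\alpha>0$ and $\Gamma\ge0$, set $k:=0$.
\\[0.2cm]
\noindent\textbf{Step 1.} Terminate if $\|\nabla_\Omega f(x^k)\|\le\epsilon$.
\\[0.2cm]
\noindent\textbf{Step 2.} Choose $g$ with $\|g-\nabla f(x^k)\|_\infty\le\epsilon$, and let $\mathcal{I}=\mathcal{I}(x^k)$ and $\mathcal{W}=\mathcal{W}(x^k,g)$. Choose any $x^{k+1}\in\Omega$ that satisfies one of the following conditions:
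\begin{itemize}
\item[(a)] $x^{k+1}\in\cF(x^k)$;
\item[(b)] $x^{k+1}\in\cF(P_\Omega(x^k-\alpha_kg))$ for some $\alpha_k\ge\alpha$;
\item[(c)] $\|g_{\mathcal{I}}\|\le\Gamma\|g_{\mathcal{W}}\|$, and $x^{k+1}_i=x^k_i$ for all $i\in\mathcal{A}(x^k)\setminus\mathcal{W}$.
\end{itemize}
\noindent\textbf{Step 3.} Increase $k$ by one and return to Step 1.
\end{mdframed}

The choices in Step 2 may be random, may use complete knowledge of $f$, and need not decrease $f$. Condition (a) covers any Newton, trust-region or regularized iteration within a face, with any projection or extrapolation. Condition (b) covers a gradient projection step, with steplength bounded away from zero, followed by any subspace minimization, as in \cite{MT,LM}. Condition (c) is the proportioning test of \cite{FM,Dostal}. With $\Gamma=0$, it covers all pivot rules that release bounds with negative multipliers at stationary points of a face.

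\subsection{A quadratic with a single descent path} \label{sec21}

We first build a path on the vertices of the unit cube. Fix $J\ge1$ and arrange $6J$ variables $z_{j,i}$ in \textit{levels} $j=1,\dots,J$, with $i=1,\dots,6$. Each level is completed by three affine functions of $z$. Set $z_{J,0}=1$, $z_{J,7}=0$,
\[
z_{j,0}=z_{j+1,1}-z_{j+1,3}+z_{j+1,5},\qquad z_{j,7}=z_{j+1,2}-z_{j+1,4}+z_{j+1,6}\qquad(j<J),
\]
and $z_{j,8}=1-z_{j,0}$ for all $j$. Define
\[
b_{j,i}(z)=(z_{j,i}-z_{j,i+1})^2\quad(i=0,\dots,7),\qquad b_j(z)=\sum_{i=0}^7b_{j,i}(z).
\]
At a vertex $z\in\{0,1\}^{6J}$, the eight differences $z_{j,i}-z_{j,i+1}$ are integers with odd sum $2z_{j,0}-1$. Hence $b_j(z)$ is a positive odd integer. We say that level $j$ is \textit{regular} if $b_j(z)=1$, and that $z$ is regular if all its levels are. In a regular level $2z_{j,0}-1=\pm1$, so $z_{j,0},\dots,z_{j,8}$ is a binary sequence with exactly one change. The index $\pi_j\in\{0,\dots,7\}$ with $b_{j,\pi_j}(z)=1$ is called the \textit{digit} of the level. The vertex $0$ is regular, with $\pi_J=0$ and all other digits equal to $7$.

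In circuit terms, each level is a twisted ring counter, which is started by an odd variable of the level above and acknowledged by an even one. To \textit{flip} a variable is to replace its value $t$ by $1-t$. At a regular vertex, the flip of $z_{j,i}$ is called \textit{forward} if $\pi_j=i-1$ and, in case $i$ is even and $j>1$, also $\pi_{j-1}=6$. Our first lemma describes all the moves between regular vertices.

\begin{lemma} \label{lem:flips}
A forward flip of $z_{j,i}$ leads to a regular vertex. It changes $\pi_j$ to $i$ and, if $j>1$, it changes $\pi_{j-1}$ from $7$ to $0$ when $i$ is odd and from $6$ to $7$ when $i$ is even. No other digit changes. If two regular vertices are adjacent, then one is obtained from the other by a forward flip. A regular vertex admits exactly one forward flip if $\pi_J\ne6$, and none if $\pi_J=6$.
\end{lemma}

\begin{proof}
Let $z$ be regular. We have $\pi_J\ne7$, because $z_{J,7}=z_{J,8}$. For $j<J$,
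\[
z_{j,0}-z_{j,7}=(z_{j+1,1}-z_{j+1,2})-(z_{j+1,3}-z_{j+1,4})+(z_{j+1,5}-z_{j+1,6}),
\]
and therefore
\begin{equation} \label{eq:digits}
\pi_j\ne7\quad\Longleftrightarrow\quad\pi_{j+1}\in\{1,3,5\}.
\end{equation}
The flip of $z_{j,i}$ affects only levels $j$ and $j-1$. In level $j$ it flips $b_{j,i-1}$ and $b_{j,i}$. This level thus remains regular exactly when $\pi_j\in\{i-1,i\}$, and then the two values are exchanged. So, of two adjacent regular vertices, one has $\pi_j=i-1$, and it suffices to examine this case.

If $j=1$, there is nothing more to check. If $j>1$, the sequence $z_{j,1},\dots,z_{j,6}$ is binary and monotone before and after the flip, so $z_{j-1,0}$ and $z_{j-1,7}$ remain binary. If $i$ is odd, then $\pi_{j-1}=7$ by \eqref{eq:digits}. The values $z_{j-1,0}$ and $z_{j-1,8}$ are flipped, hence so are $b_{j-1,0}$ and $b_{j-1,7}$, and the new digit is $0$. If $i$ is even, then $\pi_{j-1}\ne7$. Now $z_{j-1,7}$ is flipped, hence so are $b_{j-1,6}$ and $b_{j-1,7}$. The level remains regular exactly when $\pi_{j-1}=6$, and its new digit is then $7$.

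To count the forward flips, let $j^*$ be the lowest level whose digit is not $7$. There are none below $j^*$. By \eqref{eq:digits}, the digits above $j^*$ belong to $\{1,3,5\}$, and $\pi_{j^*}$ is even if $j^*>1$. Hence level $j^*$ has a forward flip exactly when $\pi_{j^*}\le5$, and a level $j>j^*$ has one exactly when $j=j^*+1$ and $\pi_{j^*}=6$. Since $\pi_J=6$ forces $j^*=J$, the last claim follows.
\end{proof}

We now assign an energy to the vertices. Let $W_{0,0}=0$ and, for $j\ge1$,
\[
W_{j,i}=(6-i)3^{j/2}+\lfloor(6-i)/2\rfloor W_{j-1,0}\quad(i=0,\dots,6),\qquad W_{j,7}=0.
\]
From $W_{j,0}=6\cdot3^{j/2}+3W_{j-1,0}$ we obtain
\begin{equation} \label{eq:W}
0\le W_{j,i}\le W_{j,0}=6\cdot3^j\sum_{l=1}^j3^{-l/2}\le9\cdot3^j.
\end{equation}
Define the convex quadratic
\[
E(z)=\sum_{j=1}^JE_j(z),\qquad E_j(z)=24\cdot3^j\,(b_j(z)-1)+\sum_{i=0}^7W_{j,i}\,b_{j,i}(z).
\]
The next lemma contains the key feature of the construction. The coefficients of level $j$ are of order $3^j$, but a forward flip at that level releases only $3^{j/2}$.

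\begin{lemma} \label{lem:energy}
We have $E\ge0$ on $\{0,1\}^{6J}$ and $E(0)\le9\cdot3^J$. At a regular vertex, a flip in level $j$ decreases $E$ by exactly $3^{j/2}$ if it is forward, and increases $E$ by at least $4\cdot3^j$ if it leads to a vertex that is not regular.
\end{lemma}

\begin{proof}
At a vertex, $E_j=W_{j,\pi_j}\in[0,9\cdot3^j]$ if level $j$ is regular, and $E_j\ge48\cdot3^j$ otherwise. This gives $E\ge0$ and $E(0)=W_{J,0}$. The difference $W_{j,i-1}-W_{j,i}$ equals $3^{j/2}+W_{j-1,0}$ for odd $i\le 5$ and $3^{j/2}$ for even $i\le 6$. By Lemma~\ref{lem:flips}, a forward flip increases $E_{j-1}$ by $W_{j-1,0}$ in the first case and leaves it unchanged in the second (with $E_0=0$). So the net decrease is $3^{j/2}$. If the new vertex is not regular, then $E_j+E_{j-1}$ passes from at most $12\cdot3^j$ to at least $48\cdot3^{j-1}=16\cdot3^j$.
\end{proof}

Starting from $z^0=0$ and making forward flips, we obtain a sequence $z^0,\dots,z^N$. It is finite because $E$ decreases, and it ends with $\pi_J=6$ and all other digits equal to $7$. Along it, a digit can only increase by one modulo $8$. The digit $\pi_J$ runs once from $0$ to $6$, and for $j<J$ the digit $\pi_j$ starts a new cycle exactly when an odd variable of level $j+1$ is flipped. By induction,
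\begin{equation} \label{eq:N}
\text{each variable of level $j$ is flipped $3^{J-j}$ times,}\qquad N=3^{J+1}-3.
\end{equation}

It remains to pass from the cube to a suitably scaled box. Let $\widehat E$ be obtained by expanding $E$ in the $6J$ variables and replacing each square $z_{j,i}^2$ by $z_{j,i}$. This function is affine in each variable and agrees with $E$ at the vertices. Given $h,\gamma>0$ and $R\ge8$, set
\[
\delta=R\gamma/h,\qquad u_j=3^{j/2}\delta,\qquad\Omega=\{x\in\mathbb{R}^{6J}:0\le x_{j,i}\le u_j\},
\]
and, with $z_{j,i}=x_{j,i}/u_j$, define
\begin{equation} \label{eq:f}
f(x)=\frac{(R+1)\gamma\delta}{2}\,\widehat E(z)+\frac{(R-1)\gamma}{2}\sum_{j=1}^J\sum_{i=1}^6u_j\,z_{j,i}(1-z_{j,i}).
\end{equation}
The Hessian of $f$ has a negative diagonal and couples only equal or consecutive levels. The following lemma shows that its norm does not depend on $J$.

\begin{lemma} \label{lem:size}
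We have $\|\nabla^2f\|\le300h$, $f\ge0$ on $\Omega$, and $f(0)\le6h\delta^23^J$.
\end{lemma}

\begin{proof}
Let $s$ be a displacement of $x$, and let $\zeta_{j,i}$, $i=0,\dots,8$, be the corresponding displacements of $z_{j,i}$. Write $\zeta_j=(\zeta_{j,1},\dots,\zeta_{j,6})$ and $\zeta_{J+1}=0$. Since $\zeta_{j,8}=-\zeta_{j,0}$,
\[
\sum_{i=0}^7(\zeta_{j,i}-\zeta_{j,i+1})^2\le4\sum_{i=0}^7\zeta_{j,i}^2\le4\left(\|\zeta_j\|^2+3\|\zeta_{j+1}\|^2\right).
\]
By \eqref{eq:W}, the coefficient of $b_{j,i}$ in $E$ lies in $[0,33\cdot3^j]$. Hence the Hessian $Q$ of $E$ with respect to $x$ satisfies
\[
0\le\tfrac12\langle Qs,s\rangle\le264\sum_j3^j\|\zeta_j\|^2=264\|s\|^2/\delta^2.
\]
The Hessian of $\widehat E$ is $Q-\operatorname{diag}(Q)$. Both terms are positive semidefinite with norm at most $528/\delta^2$, so their difference also has norm at most $528/\delta^2$. Using $\gamma=h\delta/R$ and $R\ge8$, we get
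\[
\|\nabla^2f\|\le264\,\frac{R+1}{R}\,h+\frac{(R-1)\gamma}{u_1}\le298h.
\]
Since $f$ is concave in each variable, its minimum on $\Omega$ is attained at a vertex, where $f\ge0$ by Lemma~\ref{lem:energy}. Finally, $f(0)\le\frac{9}{16}h\delta^2\cdot9\cdot3^J\le6h\delta^23^J$.
\end{proof}

Let $v^k$ be the vertex of $\Omega$ that corresponds to $z^k$. Denote by $\mathcal{E}_k$ the edge $[v^k,v^{k+1}]$, by $|\mathcal{E}_k|\ge\delta$ its length, and by $i_k$ the index of the variable that changes along it. We next compute the gradient along these edges.

\begin{lemma} \label{lem:mult}
For $k\le N-1$, we have $\mu_{i_k}(v^k)=-\gamma$ and $\mu_i(v^k)\ge R\gamma$ for all $i\ne i_k$. For $k\le N-2$, there is $h_k\in[h,300h]$ such that the following hold at every $x\in\mathcal{E}_k$, with $\xi=\|x-v^{k+1}\|$:
\begin{itemize}
\item[(i)] the derivative of $f$ in the unit direction from $v^k$ to $v^{k+1}$ is $-\gamma\left(R-(R-1)\xi/|\mathcal{E}_k|\right)\le-\gamma$;
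\item[(ii)] $\mu_{i_{k+1}}(x)=-\gamma+h_k\xi$;
\item[(iii)] $\mu_i(x)\ge R\gamma$ for all $i\notin\{i_k,i_{k+1}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the edge of $\Omega$ that leaves $v^k$ along a variable of level $j$, and let $D$ be the change in $E$ caused by the corresponding flip. By \eqref{eq:f}, the derivative of $f$ along this edge, at distance $t$ from $v^k$, is
\[
\frac{(R+1)\gamma}{2}\,\frac{D}{3^{j/2}}+\frac{(R-1)\gamma}{2}\left(1-\frac{2t}{u_j}\right).
\]
By Lemmas~\ref{lem:flips} and~\ref{lem:energy}, there are three cases. For the forward flip, $D=-3^{j/2}$, which gives (i) and the multiplier $-\gamma$. For any other flip that leads to a regular vertex, $D=3^{j/2}$ and the multiplier is $R\gamma$. For the remaining flips, $D\ge4\cdot3^j$ and the multiplier is at least $2R\gamma3^{j/2}$. This proves the first claim. Applying it at $v^k$ and $v^{k+1}$ gives (iii), because $\nabla f$ is affine.

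We have $i_{k+1}\ne i_k$, since $E$ decreases along the path. Let $z'$ be obtained from $z^k$ by flipping the variable $i_{k+1}$, and suppose that $z'$ is regular. This flip is not forward, so $E(z')>E(z^k)>E(z^{k+2})$. But $z'$ is adjacent to both $z^k$ and $z^{k+2}$, so it admits two forward flips, contradicting Lemma~\ref{lem:flips}. Thus $z'$ is not regular.

Let $j$ and $j'$ be the levels of $i_k$ and $i_{k+1}$. Since $\mu_{i_{k+1}}(v^{k+1})=-\gamma$, statement (ii) holds with
\[
h_k=\frac{\mu_{i_{k+1}}(v^k)+\gamma}{u_j}\ge\frac{2R\gamma3^{j'/2}}{3^{j/2}\delta}=2h\,3^{(j'-j)/2}.
\]
Up to sign, $h_k$ is the entry $(i_k,i_{k+1})$ of $\nabla^2f$. Hence $h_k\le300h$ and, as this entry is nonzero, $j'\ge j-1$. Therefore $h_k\ge h$.
\end{proof}

\subsection{Iteration complexity of the framework} \label{sec22}

Let $\mathcal{C}_k$ be the polygonal path from $v^0$ to $v^k$, with $\mathcal{C}_0=\{v^0\}$. By Lemma~\ref{lem:mult}, the multiplier of the next variable is negative only near the end of the current edge, where the slope is steepest. As a result, a method cannot release the next variable without fixing the current one.

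\begin{lemma} \label{lem:trap}
Suppose that $R\ge8+2\Gamma+2/(\alpha h)$. Let $x\in\mathcal{C}_k$, with $k\le N-1$, and let $\|g-\nabla f(x)\|_\infty\le\gamma/2$. If $x^+$ is obtained from $x$ and $g$ by (a), (b) or (c) in Algorithm 1, then $x^+\in\mathcal{C}_{k+1}$. Moreover,
\begin{equation} \label{eq:meas}
\frac{\gamma}{1+300h}\le\|\nabla_\Omega f(x)\|\le(R+1)\gamma.
\end{equation}
\end{lemma}

\begin{proof}
If $x=v^l$, then $\mathcal{W}(x,g)=\{i_l\}$ by Lemma~\ref{lem:mult}, and each of (a), (b) and (c) gives $x^+\in\mathcal{E}_l\subset\mathcal{C}_{k+1}$. Otherwise, $x$ is in the relative interior of some $\mathcal{E}_l$ with $l\le k-1$, and $\mathcal{W}(x,g)\subset\{i_{l+1}\}$. If this set is empty, or if (a) is used, then $x^+\in\mathcal{E}_l$.

Suppose now that $\mathcal{W}(x,g)=\{i_{l+1}\}$, and let $\xi=\|x-v^{l+1}\|$. By Lemma~\ref{lem:mult}(ii),
\[
|g_{i_{l+1}}|\le\frac{3\gamma}{2}\qquad\text{and}\qquad\xi<\frac{3\gamma}{2h}=\frac{3\delta}{2R}\le\frac{3|\mathcal{E}_l|}{2R}.
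\]
Then Lemma~\ref{lem:mult}(i) shows that $-g_{i_l}$ points towards $v^{l+1}$ and that $|g_{i_l}|\ge(R-2)\gamma$. Since $R-2>3\Gamma/2$, the test in (c) fails. In (b), any admissible steplength multiplied by $|g_{i_l}|$ is at least $\alpha(R-2)\gamma\ge2\gamma/h>\xi$. So the variable $i_l$ reaches its bound and the projected point lies on $\mathcal{E}_{l+1}$. Its closed face is contained in $\mathcal{E}_{l+1}\subset\mathcal{C}_{k+1}$.

To prove \eqref{eq:meas}, take $l\le N-2$ with $x\in\mathcal{E}_l$. Only the components $i_l$ and $i_{l+1}$ of $\nabla_\Omega f(x)$ can be nonzero, and their absolute values are at most $R\gamma$ and $\gamma$. Let $\beta=\gamma/(1+300h)$. If $\xi\ge\beta$, the first has absolute value at least $\min\{\xi,\gamma\}\ge\beta$. If $\xi<\beta$, the second has absolute value at least $\min\{\delta,\gamma-300h\xi\}\ge\beta$.
\end{proof}

We can now prove the main result. The same instance works for all methods with given $\alpha$ and~$\Gamma$.

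\begin{theorem} \label{thm:main}
Let $n\ge6$, $L,\Delta,\epsilon,\alpha>0$ and $\Gamma\ge0$. Define
\begin{equation} \label{eq:RZ}
R=8+2\Gamma+\frac{600}{\alpha L},\qquad Z=\frac{L\Delta}{7200\,R^2(1+L)^2}\,\epsilon^{-2},
\end{equation}
and suppose that $Z\ge3$. Then there are a box $\Omega\subset\mathbb{R}^n$ of diameter at most $22\sqrt{\Delta/L}$, a point $x^0\in\Omega$, and a function $f$ satisfying A1 and A2, such that every sequence generated by Algorithm 1 has
\begin{equation} \label{eq:main}
T(\epsilon)\ge\min\left\{3^{n/6},Z\right\}-3.
\end{equation}
\end{theorem}

\begin{proof}
Take \eqref{eq:f} with $h=L/300$, $\gamma=2(1+L)\epsilon$ and $J=\min\{\lfloor n/6\rfloor,\lfloor\log_3Z\rfloor\}$, and let $x^0=0$. If $n>6J$, add variables $x_i\in[0,\delta/\sqrt n]$, each with the term $R\gamma x_i$. Their multipliers at zero equal $R\gamma$, so Lemmas~\ref{lem:size}--\ref{lem:trap} remain valid.

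By Lemma~\ref{lem:size}, A1 holds, and A2 follows from $6h\delta^23^J=\Delta\,3^J/Z\le\Delta$. The squared diameter of $\Omega$ is at most $\delta^2+6\delta^2\sum_j3^j\le9\delta^23^J\le450\Delta/L$. Since $\epsilon\le\gamma/2$, Lemma~\ref{lem:trap} and induction give $x^k\in\mathcal{C}_k$ and $\|\nabla_\Omega f(x^k)\|\ge2\epsilon$ for all $k\le N-1$. Hence $T(\epsilon)\ge N=3^{J+1}-3$, which implies \eqref{eq:main}.
\end{proof}

Since the dimension needed is only logarithmic in $1/\epsilon$, no moderate factor in $n$ can buy a better exponent.

\begin{corollary} \label{cor:exp}
Suppose that an instance of Algorithm 1, with fixed $\alpha$ and $\Gamma$, satisfies $T(\epsilon)\le\varphi(n)\epsilon^{-r}$, with $r<2$, for all $\epsilon\in(0,1)$ and all problems that satisfy A1 and A2 with $L=\Delta=1$. Then $\varphi(n)=\Omega(3^{(2-r)n/12})$. In particular, $r=3/2$ requires $\varphi(n)=\Omega(3^{n/24})$.
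\end{corollary}

\begin{proof}
Choose $\epsilon$ so that $Z=3^{n/6}$. Then $\epsilon^{-r}=\mathcal{O}(3^{rn/12})$, and the claim follows from \eqref{eq:main}.
\end{proof}

\begin{remark} \label{rem:upper}
Both terms in \eqref{eq:main} are of the right form. Let $\Omega$ be bounded, let $f$ be any function with $L$-Lipschitz gradient that satisfies A2, and let $\alpha\le1/L$. Use (b) with $g=\nabla f(x^k)$ and $\alpha_k=1/L$, taking for $x^{k+1}$ a global minimizer on the closed face. By the standard descent estimate for gradient projection, each iteration decreases $f$ by at least $\epsilon^2/(2\max\{1,L\})$. In particular, no face is used twice. Hence $T(\epsilon)\le\min\{3^n,\,2\max\{1,L\}\Delta\epsilon^{-2}\}$.
\end{remark}

\begin{remark}
Some restriction like those in (b) and (c) is necessary. Without the test in (c), a method could always move to a relative interior point of the enlarged face that is very close to a global minimizer on its closure. Such a point is $\epsilon$-approximately stationary or has a negative multiplier. The set of free variables would then grow until termination, and $n+1$ iterations would suffice.
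\end{remark}

\section{Lower bounds for the Newton-MR methods} \label{sec3}

\subsection{The method with SPG steps} \label{sec31}

Algorithm 2 below contains Algorithm~P, that is, Algorithms 1--3 of \cite{BGM}, with $\theta<1$ and with the extrapolation by step doubling of \cite[Section 3.1.3]{BGM}. In Step 4 we specify only the branch that matters here, which is Step 2.3 of Algorithm 2 in \cite{BGM}.

\begin{mdframed}
\noindent\textbf{Algorithm 2.} Active-set Newton--Krylov method with SPG
\\[0.2cm]
\noindent\textbf{Step 0.} Given $x^0\in\Omega$, $\epsilon>0$, $\theta,\rho,a_2\in(0,1)$, $a_1\ge1$, an integer $m\ge0$ and $0<\lambda_{\min}\le\lambda_{\max}$, set $k:=0$.
\\[0.2cm]
\noindent\textbf{Step 1.} Terminate if $\|\nabla_\Omega f(x^k)\|\le\epsilon$.
\\[0.2cm]
\noindent\textbf{Step 2.} If $\|\nabla^I_\Omega f(x^k)\|\ge\theta\|\nabla_\Omega f(x^k)\|$, go to Step 3. Otherwise, choose any $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and let $s=P_\Omega(x^k-\nabla f(x^k)/\lambda_k)-x^k$. Set $x^{k+1}=x^k+ts$ for the first $t\in\{1,\frac12,\frac14,\dots\}$ with $f(x^k+ts)\le f(x^k)+\rho t\langle\nabla f(x^k),s\rangle$, and go to Step 5.
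\\[0.2cm]
\noindent\textbf{Step 3.} Let $g$ and $H$ be the gradient and the Hessian with respect to the free variables, and let $d_1$ be an approximate solution of $Hd_1=-g$. Let $\beta_1$ be the largest number in $[0,1]$ with $\beta_1\|d_1\|\le a_1\|g\|$. Set $d=\beta_2\beta_1d_1-(1-\beta_2)g$, where $\beta_2$ is the largest number in $[0,1]$ for which $\langle g,d\rangle\le-a_2\|g\|^2$. Extend $d$ by zeros.
\\[0.2cm]
\noindent\textbf{Step 4.} Choose $x^{k+1}\in\cF(x^k)$ with $f(x^{k+1})\le f(x^k)$, subject to the following rule. Let $t_{\max}$ be the largest $t\le1$ with $x^k+td\in\Omega$. If
\[
t_{\max}<1\qquad\text{and}\qquad f(x^k+t_{\max}d)\le f(x^k)<f(P_\Omega(x^k+d)),
\]
then $x^{k+1}=P_\Omega(x^k+2^lt_{\max}d)$ for some $l\in\{0,\dots,m\}$.
\\[0.2cm]
\noindent\textbf{Step 5.} Increase $k$ by one and return to Step 1.
\end{mdframed}

We first observe that the line search in Step 2 never backtracks on the path of Section~\ref{sec2}.

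\begin{lemma} \label{lem:spg}
Let $f$ be given by \eqref{eq:f}. If Step 2 makes an SPG step from a point of $\mathcal{C}_{N-1}$, then $t=1$. Consequently, Theorem~\ref{thm:main}, with $\alpha=1/\lambda_{\max}$ and $\Gamma=0$, applies to Algorithm 2, even if Steps 3 and 4 are replaced by an arbitrary choice of $x^{k+1}\in\cF(x^k)$.
\end{lemma}

\begin{proof}
Let $x\in\mathcal{E}_l$, with $l\le N-2$. By Lemma~\ref{lem:mult}, $s$ moves the variable $i_l$ towards $v^{l+1}$ by some $t_1\ge0$, moves the variable $i_{l+1}$ away from its bound by some $t_2\ge0$, and moves no other variable. Since the diagonal of $\nabla^2f$ is nonpositive, Lemma~\ref{lem:mult}(ii) gives $\langle\nabla^2f\,s,s\rangle\le-2h_lt_1t_2\le0$. Thus $f(x+s)\le f(x)+\langle\nabla f(x),s\rangle$, the unit step is accepted, and the iteration is of type (b).
\end{proof}

To obtain the factor $n$, we need an assumption on the linear solver. It holds for MINRES and for conjugate gradients, with any relative residual tolerance up to $1/4$.
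\begin{mdframed}
\noindent\textbf{A3.} $d_1\in\operatorname{span}\{g,Hg,H^2g,\dots\}$, and $\|Hd_1+g\|\le\|g\|/4$ whenever $H$ is positive definite on this subspace.
\end{mdframed}

We attach to the quadratic of Section~\ref{sec2} a variable $y\ge0$ and a block $w\in\mathbb{R}^q$, $w\ge0$. Periodically, an SPG step releases all of them, and the Newton steps then return the $w_i$ to their bounds one at a time. The mechanism relies on the classical fact that a projected Newton step can increase the objective \cite{Bertsekas}. Define the constants
\begin{gather*}
\Theta=(1-\theta^2)^{-1/2},\qquad c_0=\Theta\lambda_{\max},\qquad\bar y=1+c_0/\lambda_{\min},\qquad A=\lambda_{\max}\bar y,\\
C=A+2\bar y+1,\qquad B=100C/(1-a_2),\qquad\nu=\min\{a_2/10,\,1/(2B)\}.
\end{gather*}
Let $p=\lceil q/2\rceil$, $c_i=\lambda_{\min}\nu\,q^{-1/2}\,2^{-(m+1)\max\{p-i,0\}}$ for $i=1,\dots,q$, and $\bar w=q^{-1/2}\sum_iw_i$. Set
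\[
G(y,w)=y^2+y\bar w+\bar w^2+Ay+B\bar w,\qquad\psi(y,w)=Ay+B\bar w+c_0y+\sum_{i=1}^qc_iw_i.
\]
On $\mathcal{B}=[0,\bar y]\times[0,\nu q^{-1/2}]^q$ we have $\bar w\le\nu$ and $\sum_{i\ge1}c_iw_i\le\lambda_{\min}\nu^2$. Hence $G$ and $\psi$ are bounded on $\mathcal{B}$ by a constant $K$ that does not depend on $q$ or $m$. Also, $G(y,w)-G(y,0)\le\nu(\bar y+1+B)<1$ on $\mathcal{B}$, and so
\begin{equation} \label{eq:jump}
G(y',w')>G(y,w)\qquad\text{whenever }(y,w)\in\mathcal{B},\ y'\ge y+1,\ w'\ge0.
\end{equation}

Take \eqref{eq:f} with $J\ge2$, $R=10$, $h=10\max\{1,\lambda_{\max},K\}$ and $\gamma=600\Theta h$. Lemma~\ref{lem:trap} then holds with $\alpha=1/\lambda_{\max}$ and $\Gamma=0$. Let $\tilde f$ be this function after rescaling the six variables of level one to the range $[0,1]$. This multiplies their partial derivatives by $u_1>1$. In particular, along a path edge of level one, $\tilde f$ has initial slope $-\gamma_1$, where $\gamma_1=u_1\gamma$, and decreases by $11\gamma_1/2$. We keep the notation $v^k$, $\mathcal{E}_k$ and $\mathcal{C}_k$ for the rescaled path, and apply Algorithm 2, from the origin and with tolerance $1/2$, to
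\begin{equation} \label{eq:F}
F(x,y,w)=\tilde f(x)+G(y,w)-\sigma(x)\psi(y,w),\qquad\sigma(x)=x_{1,1}-x_{1,2}.
\end{equation}
We shall use twice the following consequence of the test in Step 2:
\begin{equation} \label{eq:test}
\text{if }\|\nabla_\Omega F-\nabla^I_\Omega F\|\le1\text{ and an SPG step is made, then }\|\nabla^I_\Omega F\|<\Theta.
\end{equation}

An iterate is called \textit{quiet} if $(y,w)=0$, $x\in\mathcal{C}_{N-1}$, and all variables of level one are at bounds. At such a point $\sigma(x)\in\{-1,0,1\}$. The next lemma shows that the new variables play no role while $\sigma(x)\le0$.

\begin{lemma} \label{lem:quiet}
At a quiet iterate, $\|\nabla_\Omega F\|\ge1$. If, in addition, $\sigma(x)\le0$ and $x\in\mathcal{C}_k$ with $k\le N-2$, then the next iterate is quiet and has $x\in\mathcal{C}_{k+1}$.
\end{lemma}

\begin{proof}
Let $x\in\mathcal{E}_l$, $l\le N-2$, and $\xi=\|x-v^{l+1}\|$. Since $\psi(0,0)=0$, we have $\nabla_xF=\nabla\tilde f$. If $x$ is a vertex, it has a multiplier at most $-\gamma$, and all edges have length at least one, so $\|\nabla_\Omega F\|\ge1$. Otherwise $\mathcal{E}_l$ has level at least two and $\|\nabla^I_\Omega F\|\ge\min\{\xi,\gamma\}$. This is at least $\Theta\ge1$ unless $\xi<\Theta$, in which case Lemma~\ref{lem:mult}(ii) gives
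\begin{equation} \label{eq:half}
\mu_{i_{l+1}}(x)\le-\gamma+300h\Theta=-\gamma/2.
\end{equation}
The first claim follows.

If $\sigma(x)\le0$, the multipliers of $y$ and $w$ are positive, so these variables remain at zero. Steps 3 and 4 are used only inside an edge of level at least two, and do not leave its closure. An SPG step has $t=1$, as in Lemma~\ref{lem:spg}. From a vertex, it moves along the next edge, and it reaches the end of that edge if its level is one, because $\gamma_1\ge\lambda_{\max}$. From the interior of $\mathcal{E}_l$, if $i_{l+1}$ has level at least two, the proof of Lemma~\ref{lem:trap} shows that the step ends on $\mathcal{E}_l\cup\mathcal{E}_{l+1}$. If $i_{l+1}$ has level one, then \eqref{eq:test} applies and gives $\xi<\Theta$. By \eqref{eq:half} and $\gamma\ge2\Theta\lambda_{\max}$, both variables then reach the ends of their edges, and the new point is $v^{l+2}$. In all cases the second claim holds.
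\end{proof}

When $\sigma(x)=1$, the method spends at least $p$ Newton iterations to advance by two edges.

\begin{lemma} \label{lem:slow}
Suppose that A3 holds and that an iterate is quiet, with $x=v^k$ and $\sigma(v^k)=1$. Then Algorithm 2 does not terminate before reaching the quiet point $(v^{k+2},0,0)$, and before that it executes Steps 3 and 4 at least $p$ times, with $x=v^{k+1}$.
\end{lemma}

\begin{proof}
Here $\pi_1=1$, so the next two variables on the path are $x_{1,2}$ and $x_{1,3}$. We follow the iterations in three stages.
\\[0.2cm]
\noindent\textbf{Stage 1: release.} The iterate is a vertex, so an SPG step is made, with some $\lambda\in[\lambda_{\min},\lambda_{\max}]$. The gradient with respect to $(y,w)$ is $-(c_0,\dots,c_q)$. Hence the trial point has
\[
x=v^{k+1},\qquad y=c_0/\lambda\in[\Theta,\bar y-1],\qquad w_i=\omega_i:=c_i/\lambda\le\nu q^{-1/2}.
\]
Since $\sigma(v^{k+1})=0$, the decrease in $F$ is at least $11\gamma_1/2-K$. On the other hand, $|\langle\nabla F,s\rangle|\le\gamma_1+\psi(y,w)\le\gamma_1+K$. As $\gamma_1\ge K$, the trial point is accepted.

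As long as $x=v^{k+1}$ and $(y,w)\in\mathcal{B}$, the function $F$ equals $G$ plus a constant, and its partial derivatives with respect to $y$ and $w$ are positive. The term $\sigma\psi$ changes the multipliers of $x_{1,1}$ and $x_{1,2}$ by at most $K$, so they stay positive. Thus only $x_{1,3}$ has a negative multiplier, and $\|\nabla_\Omega F-\nabla_\Omega^IF\|=1$. In particular, the method does not terminate.
\\[0.2cm]
\noindent\textbf{Stage 2: Newton iterations.} We claim that, for $i=1,\dots,p$, the $i$th subsequent iteration starts from a point with $x=v^{k+1}$ and
\begin{equation} \label{eq:inv}
\Theta\le y\le\bar y,\qquad w_j=0\ \ (j<i),\qquad w_j=\omega_j-\tau_i\ \ (j\ge i),\qquad0\le\tau_i<\omega_i.
\end{equation}
This is true for $i=1$. Assume it for some $i\le p$. Since $\partial G/\partial y\ge y$, we have $\|\nabla_\Omega^IF\|\ge y\ge\Theta$, and by \eqref{eq:test} Steps 3 and 4 are executed.

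Let $V$ be the matrix that maps a displacement of the free variables to the displacement of $(y,\bar w)$. Then $VV^T=\operatorname{diag}(1,\phi)$, where $\phi=(q-i+1)/q\in[1/2,1]$, and
\[
H=V^TSV,\qquad g=V^T\hat g,\qquad S=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\hat g=\begin{pmatrix}2y+\bar w+A\\y+2\bar w+B\end{pmatrix}.
\]
Note that $0<\hat g_1\le C$ and $\hat g_2\ge B\ge100C$. The Krylov subspace is contained in the range of $V^T$, where the eigenvalues of $H$ lie in $[1/2,3]$. By A3, the components of $d$ associated with the free $w_j$ have a common value $d_w$, and $\|d_1\|\le2\|Hd_1\|\le\frac52\|g\|$. Hence $\beta_1\ge2/5$ and $\|d\|\le\frac52\|g\|$.

Let $r=SVd_1+\hat g$. Then $V^Tr=Hd_1+g$, so $\|r\|\le\sqrt2\,\|\hat g\|/4$. Consequently, $|2r_1-r_2|$ and $|2r_2-r_1|$ are at most $\sqrt5\|r\|\le\frac45(\hat g_1+\hat g_2)$. From $Vd_1=S^{-1}(r-\hat g)$ we obtain
\[
(Vd_1)_1=\frac{\hat g_2-2\hat g_1+2r_1-r_2}{3}\in\left[\frac{\hat g_2}{20},\,\hat g_2\right],\qquad(Vd_1)_2=\frac{\hat g_1-2\hat g_2+2r_2-r_1}{3}\le-\frac{\hat g_2}{3}.
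\]
It follows that $\langle g,d_1\rangle=\langle\hat g,Vd_1\rangle<0$, and so $\beta_2\ge1-a_2$. Thus $\beta_1\beta_2\hat g_2\ge40C$, which gives
\[
d_y\ge2C-C\ge1,\qquad(Vd)_2\le-1,\qquad d_w=\frac{(Vd)_2}{\phi\sqrt q}\le-q^{-1/2}.
\]
Therefore $t_{\max}=w_i/|d_w|\le\nu<1$. Since $d_y\ge1$, \eqref{eq:jump} shows that the projected unit step increases $F$. For $0\le t\le\nu\le a_2/10$, the change in $F$ along $td$ is at most
\[
t\langle g,d\rangle+\tfrac32t^2\|d\|^2\le t\|g\|^2(-a_2+10t)\le0.
\]
Hence the rule in Step 4 applies. Before projection, each free $w_j$ becomes $\omega_j-\tau_{i+1}$, where
\[
\tau_{i+1}=\tau_i+2^l(\omega_i-\tau_i)\in[\omega_i,\,2^m\omega_i].
\]
The variable $y$ increases, but remains at most $\bar y$, by \eqref{eq:jump} and because $F$ has not increased since the end of Stage 1. If $i<p$, then $\tau_{i+1}<2^{m+1}\omega_i=\omega_{i+1}$, and \eqref{eq:inv} holds for $i+1$. If $i=p$, then $\omega_p=\dots=\omega_q$ and the new point has $w=0$.
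\\[0.2cm]
\noindent\textbf{Stage 3: reset.} Further iterations within the face keep $x=v^{k+1}$ and $w=0$, and cannot increase $y$. At the next SPG step, $\partial G/\partial y\ge A\ge\lambda_{\max}y$, so the trial point is $(v^{k+2},0,0)$. The decrease in $F$ is at least $11\gamma_1/2$, while $|\langle\nabla F,s\rangle|=\gamma_1+y(2y+A)\le\gamma_1+2K$. So the trial point is accepted.
\end{proof}

Combining the last two lemmas, we find that the bound $\mathcal{O}(n\epsilon^{-2})$ of \cite[Theorem 2.5]{BGM} is attained.

\begin{theorem} \label{thm:n}
There are constants $L,c,\epsilon_0>0$, depending only on $\theta$, $a_2$, $\lambda_{\min}$ and $\lambda_{\max}$, with the following property. For all $\epsilon\in(0,\epsilon_0]$, $m\ge0$ and $n\ge24\log_3(1/\epsilon)+2$, there is a problem in $n$ variables, satisfying A1 and A2 with $\Delta=1$, on which every run of Algorithm 2 that satisfies A3 has
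\[
T(\epsilon)\ge c\,n\,\epsilon^{-2}.
\]
\end{theorem}

\begin{proof}
Consider first $F$, with tolerance $1/2$. The origin is quiet. By Lemmas~\ref{lem:quiet} and~\ref{lem:slow}, the method cannot terminate while $x\in\mathcal{C}_{N-2}$, and it advances by at most one edge per iteration. By \eqref{eq:N}, the variable $x_{1,1}$ passes from $0$ to $1$ at least $3^{J-1}/2$ times along the path. Let $v^k$ be the end of such an edge, so that $\sigma(v^k)=1$ and $k\le N-5$. Since the variables of level one are always at bounds, the first iterate with $x\notin\mathcal{C}_{k-1}$ is the quiet point $(v^k,0,0)$. By Lemma~\ref{lem:slow}, the method therefore makes at least $p\,3^{J-1}/2$ iterations.

The norm of $\nabla^2F$ is at most $300hu_1^2+3+2\sqrt2\,\|\nabla\psi\|$, which is bounded by a constant $L$ independent of $J$, $q$ and $m$. On the feasible set, $\sigma\le1$ and $\psi\ge0$, so
\[
G-\sigma\psi\ge y^2-c_0y+\bar w^2-\lambda_{\min}\nu\bar w\ge-(c_0^2+\lambda_{\min}^2\nu^2)/4.
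\]
With Lemma~\ref{lem:size}, this gives $F(0)-\inf F\le K'3^J$ for a constant $K'\ge1$.

Now multiply the feasible set by $2\epsilon$ and replace $F$ by $4\epsilon^2F(\,\cdot\,/(2\epsilon))$. The Hessian does not change, and the runs of Algorithm 2 with tolerance $\epsilon$ are the rescaled runs on $F$ with tolerance $1/2$. Let $J$ be the largest integer with $4\epsilon^2K'3^J\le1$, and let $\epsilon_0$ be small enough that $J\ge2$. Then A2 holds with $\Delta=1$, and
\[
3^J\ge\epsilon^{-2}/(12K'),\qquad J\le2\log_3(1/\epsilon).
\]
Finally, take $q=n-6J-1\ge n/2$. Then $p\ge n/4$, and the result follows with $c=1/(288K')$.
\end{proof}

\begin{remark}
Unlike the exponent, the factor $n$ is easy to remove. Suppose that, in Algorithm P with $\rho<1/2$, each boundary point accepted with simple decrease is followed by an SPG iteration. By \cite[Lemmas 2.3 and 2.4]{BGM}, the Armijo iterations within faces and the SPG iterations decrease $f$ by a constant multiple of $\epsilon^2$. At least every second iteration is now of one of these kinds, so $T(\epsilon)=\mathcal{O}(\epsilon^{-2})$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:spg}, this order cannot be improved.
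\end{remark}

\subsection{The method with cubic regularization steps} \label{sec32}

We need only the following facts about Algorithm~T (Algorithms 4--6 of \cite{BGM}). Each iteration either is a Newton-MR step that stays in $\cF(x^k)$, or approximately minimizes a cubic model over $\Omega$. For a quadratic $f$, this model is $\chi(x)=f(x)+\omega\|x-x^k\|^3$ up to a constant, and an approximate minimizer must satisfy
\begin{equation} \label{eq:cubic}
\chi(x)\le\chi(x^k)\qquad\text{and}\qquad\|\nabla_\Omega\chi(x)\|\le\hat\gamma\|x-x^k\|^2.
\end{equation}
The weight $\omega$ starts at $M$ and is doubled only when $f(x^k)-f(x)<\hat\alpha\|x-x^k\|^3$. Here $\hat\alpha$ and $\hat\gamma$ are the parameters called $\alpha$ and $\gamma$ in \cite{BGM}. By the first inequality in \eqref{eq:cubic}, no doubling occurs if $\omega\ge\hat\alpha$. Hence $\omega\le\bar\omega:=\max\{M,2\hat\alpha\}$ throughout.

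A cubic step may release bounds with positive multipliers, which is how Algorithm~T escapes Theorem~\ref{thm:main}. However, the implementation in \cite{BGM} computes this step by the projected gradient method. The last theorem shows that the iterations saved then reappear in the subproblems.

\begin{theorem} \label{thm:T}
Apply Algorithm T to the problem of Theorem~\ref{thm:main}, and suppose that $\hat\gamma\ge8R\bar\omega$. Suppose also that each subproblem is solved from $x^k$ by steps of type (a), (b) or (c), with $g=\nabla\chi$, that do not increase $\chi$, stopping as soon as \eqref{eq:cubic} holds. Then the total number of Newton-MR steps and subproblem steps made before termination is at least $\min\{3^{n/6},Z\}-3$.
\end{theorem}

\begin{proof}
We show by induction that, after $l\le N-1$ such steps, all points generated lie in $\mathcal{C}_l$. A Newton-MR step is of type (a), and Lemma~\ref{lem:trap} applies to it. Suppose that a subproblem step is made from $x\in\mathcal{C}_l$, and let $s=x-x^k$. The second inequality in \eqref{eq:cubic} must fail at $x$. Since $\|\nabla\chi(x)-\nabla f(x)\|\le3\bar\omega\|s\|^2$ and $P_\Omega$ is nonexpansive, \eqref{eq:meas} gives
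\[
\hat\gamma\|s\|^2<\|\nabla_\Omega\chi(x)\|\le(R+1)\gamma+3\bar\omega\|s\|^2.
\]
Using $\hat\gamma\ge8R\bar\omega$ and $R\ge8$, we obtain
\[
\|\nabla\chi(x)-\nabla f(x)\|\le3\bar\omega\|s\|^2\le\frac{3(R+1)}{8R-3}\,\gamma\le\frac\gamma2.
\]
So Lemma~\ref{lem:trap} applies again, and the new point lies in $\mathcal{C}_{l+1}$. No point of $\mathcal{C}_{N-1}$ satisfies the stopping criterion, and therefore at least $N$ steps are made.
\end{proof}

\begin{remark}
For the projected gradient method with steplengths at least $1/L$, \eqref{eq:RZ} gives $R=608$. The experiments in \cite{BGM} use $\hat\gamma=1$, $\hat\alpha=10^{-8}$ and a smallest positive weight of $10^{-6}$, so that $\omega\le10^{-6}$ on quadratics. The condition $\hat\gamma\ge8R\bar\omega$ is then satisfied with a wide margin.
\end{remark}

\section{Conclusion} \label{sec4}

For active-set methods that release bounds by gradient projection or proportioning, the worst case is governed by the changes of face. A quadratic in $\mathcal{O}(|\log\epsilon|)$ variables forces $\Omega(\epsilon^{-2})$ iterations, whatever is done within the faces. Thus the different exponents of Algorithms~P and~T in \cite{BGM} are not due to their different smoothness assumptions. They are due to the cubic step, and the difference disappears when that step is computed by gradient projection and its work is counted. For Algorithm~P, the bound $\mathcal{O}(n\epsilon^{-2})$ is sharp in both factors.

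These are worst-case results in exact arithmetic, from a prescribed starting point, and we did not try to optimize the constants. They do not cover interior-point methods or other methods that release bounds with clearly positive multipliers. It remains open whether the factor $n$ in the bound for Algorithm~T is attained, what the best base of the exponential between $3^{1/6}$ and $3$ is, and whether similar lower bounds hold for practical methods started at a random point.

\end{document}
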